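\documentclass[aps,pra,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ltwo}[1]{\|#1\|_{\ell_2}}
\newcommand{\lone}[1]{\|#1\|_{\ell_1}}

\begin{document}

\title{Measuring quantum dynamics with few-body observables and lossy detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If each of $n$ qubits is detected with probability $\eta$, telling two orthogonal states apart can take of order $\eta^{-n}$ runs. We prove that quantum dynamics escapes this cost. For independent heralded loss at the output, the $\ell_2$ distance between any two normalized process matrices is bounded by a power of the distance between their lossy versions, with no dependence on $n$. Given ideal entangled inputs and a quantum memory, any process can then be estimated to within $\eps$ of its best $s$-sparse approximation error, in any known basis, from $(sn)^2\eps^{-O(1/\eta)}$ runs with lossy single-qubit detectors. In the Pauli basis of an ideal gate whose inverse is available, no memory is needed and the time is polynomial for fixed $\eta$. At low efficiency, the order $1/\eta$ of the exponent, the entangled inputs and, for general bases, the memory are all necessary. The bound also settles how many output qubits must be measured together to determine an $s$-sparse process to constant trace distance. For $2\le s\le 2^{n/64}$ the number is $\Theta(\sqrt{n\log s})$ in the worst basis and $\Theta(\log s)$ in the basis of a gate.
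\end{abstract}

\maketitle

A quantum device is known to us only through its detectors. The reconstruction of its dynamics from their readings, \emph{quantum process tomography}~\cite{NC}, meets two exponential costs as the number $n$ of qubits grows. One is the size of the process matrix. Shabani \emph{et al.}~\cite{Shabani} proposed to remove it by compressive sensing, for processes that are nearly sparse in some known basis. The other is the cost of detection. An observable involving every output needs every detector to fire, which at efficiency $\eta$ happens once in $\eta^{-n}$ runs.

To cope with loss and finite precision, Ref.~\cite{Shabani} suggested using only $k$-body observables, with $k$ as small as desired, and reconstructed an entangling gate from single-body ones. For quantum \emph{states} this remedy fails. The sparse, orthogonal states $\ket{0\cdots0}\pm\ket{1\cdots1}$ become identical when one qubit is lost. The question is whether a \emph{process} can be hidden in the same way.

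Here we show that, in the $\ell_2$ norm of compressive sensing, it cannot. Every process is stably determined by a random fraction $\eta$ of its outputs, however small $\eta$ is, with constants independent of $n$. No sparsity, rank or locality is assumed. From this we obtain the order of $k$ that few-body tomography needs, and a form of compressive tomography that uses polynomially many runs at any fixed efficiency. Our protocols need ideal entangled inputs and, for an arbitrary basis, a quantum memory. We prove that neither requirement can be removed at low efficiency.

With perfect detectors much is known. Compressive methods have been applied to superconducting gates~\cite{Rodionov} and have recovery guarantees for low Kraus rank~\cite{FGLE,Kliesch}. Nearly Pauli-sparse unitaries can be learned~\cite{Honjani}, and classical shadows of the Choi state estimate the entries of a process matrix in any basis~\cite{HKP}. Sparse states can be learned with single-qubit measurements, although the readout mitigation proposed for them has an overhead exponential in $n$ at a fixed error rate~\cite{Lee}. Marginals are known to determine generic pure states~\cite{Jones}, unitary processes~\cite{Shallow}, and processes with suitably local correlations~\cite{LiuWild}.

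The closest earlier work is that of Flammia and O'Donnell~\cite{FO}. They estimate Pauli error rates, which form the diagonal of the process matrix in the Pauli basis, and tolerate heralded measurement failures at rates up to $1/4$. Their method is a reduction to classical \emph{population recovery}~\cite{DRWY,MS,PSW,DOS}. We use the same classical tool and claim no novelty for it. The new point is that it controls the whole of an arbitrary process, coherences included, in every basis.

Let $d=2^n$. A process is a completely positive, trace-preserving map on $n$ qubits,
\begin{equation}
\cE(\rho)=\sum_{\alpha,\beta}\chi_{\alpha\beta}\,\Gamma_\alpha\rho\Gamma_\beta^\dagger,
\qquad \Tr(\Gamma_\alpha^\dagger\Gamma_\beta)=d\,\delta_{\alpha\beta}.
\end{equation}
With this normalization $\Tr\chi=1$. The process is \emph{$s$-sparse} if $\chi$ has at most $s$ nonzero entries, and its Kraus rank is then at most $s$. The \emph{gate basis} of an ideal unitary $U$ consists of the operators $PU$, with $P$ a Pauli string. In that basis $\chi$ describes the error that follows $U$.

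The Choi state $J_\cE$ is obtained by applying $\cE$ to half of a maximally entangled state; the other half is the \emph{reference}. The matrix $\chi$ represents $J_\cE$ in an orthonormal basis, so $\ltwo{\chi_\cE-\chi_\cF}$ does not depend on $\{\Gamma_\alpha\}$. By the \emph{trace distance} of two processes we mean that of their Choi states. If either has Kraus rank at most $r$, then
\begin{equation}\label{eq:rank}
\tfrac12\|J_\cE-J_\cF\|_1\le\sqrt r\,\ltwo{\chi_\cE-\chi_\cF}.
\end{equation}
The $\ell_2$ distance is thus informative for sparse or low-rank processes. It says little about two processes that both have very low purity.

For a set $S$ of output qubits, the \emph{marginal} of $\cE$ on $S$ discards the other outputs and keeps all the inputs. We write $J^S_\cE$ for its Choi state. It fixes the expectation of every observable on $S$ for every input. In our loss model each output belongs to $S$ independently with probability $\eta\in(0,1]$, regardless of its state, and $S$ is revealed after the run. The distance that survives the loss is
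\begin{equation}
\delta_\eta=\Ex_S\,\tfrac12\|J^S_\cE-J^S_\cF\|_1 .
\end{equation}
Put $\tau(q)=\min\{1,q/(1-q)\}$. Our central result is the following.

\begin{theorem}\label{thm:main}
For every $n$, every $\eta\in(0,1]$ and any two $n$-qubit processes,
\begin{equation}\label{eq:main}
\ltwo{\chi_\cE-\chi_\cF}^2\le 4\,\delta_\eta^{\,\tau(\eta)} .
\end{equation}
\end{theorem}

Equality holds at $\eta=1/2$ for the identity and a single-qubit phase flip. The bound remains valid below $\eta=1/2$, where the erasure channel has no quantum capacity.

Trace preservation is what separates processes from states here. For any process $\cG$, it makes the Pauli translates of $J_\cG$ sum to the identity, so that they form a measurement. On $J_\cE$ this measurement returns a random Pauli string, which is trivial with probability $\Tr(J_\cE J_\cG)$. The letters of the string on $S$ can be read without the lost qubits. Finding the overlap of two processes therefore amounts to finding the probability of one classical string from partly erased samples. Appendices~\ref{app:thin} and~\ref{app:main} give the proof.

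Reading only $k$ outputs is a deliberate form of loss, and Theorem~\ref{thm:main} tells us how large $k$ must be.

\begin{theorem}\label{thm:few}
(a) Let $1\le k\le n$, and let $\delta^{(k)}$ be the average of $\frac12\|J^S_\cE-J^S_\cF\|_1$ over sets of size $k$. Any two processes satisfy
\begin{equation}\label{eq:few}
\ltwo{\chi_\cE-\chi_\cF}^2\le4\big(\delta^{(k)}+e^{-k/6}\big)^{k/(2n)} .
\end{equation}
If their $k$-body marginals agree and one has Kraus rank at most $r$, their trace distance is at most $2\sqrt r\,e^{-k^2/(24n)}$.

(b) Let $1\le t\le n/64$ be an integer and $s=2^{2t-1}$. There are two processes, $s$-sparse in a common basis, with trace distance $1$ and $\ell_2$ distance $\sqrt{2/s}$, whose $k$-body marginals agree for all $k\le\sqrt{nt}/12$.
\end{theorem}

For $2\le s\le2^{n/64}$, observables on $\Theta(\sqrt{n\log s})$ qubits are therefore necessary and sufficient to determine, to constant trace distance, a process that is $s$-sparse in an arbitrary basis. In particular, no constant $k$ works for every basis, even when $s=2$. The square-root scale is that of approximate inclusion--exclusion for classical events~\cite{LN,KLS}. Typical processes, and processes that are sparse in a gate basis, need much less.

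\begin{theorem}\label{thm:exact}
The marginals on at most $2t+1$ qubits determine exactly, among all processes,

(a) every process that is $s$-sparse in a gate basis, when $t=\lfloor\log_2s\rfloor$;

(b) almost every process of Kraus rank $r\le\sum_{j\le t}3^j\binom nj$, for the Haar measure on its Stinespring isometry.

In case (a), marginals on $t$ qubits do not always suffice when $t<n$.
\end{theorem}

For example, three-body observables determine almost every process of Kraus rank up to $3n+1$.

We now turn these statements into protocols. In both of the following theorems each output is measured at once in a random Pauli basis, by a detector of efficiency $\eta$. We take $0<\eps\le1/2$, and the constants in $O(\cdot)$ are absolute. We write $\chi(s)$ for the best $s$-sparse approximation to $\chi$.

\begin{theorem}\label{thm:any}
Fix any basis and any $s$. Suppose that maximally entangled inputs can be prepared, and that their references can be stored and measured jointly without error. For every process, $(sn)^2\eps^{-O(1/\eta)}$ runs yield a process matrix $\chi^\star$ which, with probability at least $0.9$, satisfies
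\begin{equation}\label{eq:perf}
\ltwo{\chi^\star-\chi}\le\ltwo{\chi-\chi(s)}+\eps .
\end{equation}
\end{theorem}

This is a guarantee of the kind sought in Ref.~\cite{Shabani}, with the cost counted in individual runs rather than in configurations. By Eq.~\eqref{eq:rank}, an exactly $s$-sparse process is recovered to trace distance $\eps$ from $n^2(s/\eps)^{O(1/\eta)}$ runs. We claim no bound on the computation in Theorem~\ref{thm:any}. In a gate basis the computation is efficient, and the reference can be dropped.

\begin{theorem}\label{thm:gate}
Suppose that the inputs $U^\dagger\ket\psi$, for stabilizer states $\ket\psi$, can be prepared without error. For every process, $\eps^{-O(1/\eta)}\log(2n)$ runs estimate all entries of $\chi$ in the gate basis of $U$ to within $\eps$, with probability at least $0.9$. The protocol has two stages and uses no reference or quantum memory. Its classical time is $\mathrm{poly}(n)\,\eps^{-O(1/\eta)}$.
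\end{theorem}

If $\chi$ is $s$-sparse, discarding the estimates of modulus at most $\eps$ leaves an $\ell_1$ error of at most $2s\eps$. This also bounds the diamond-norm error, because the basis operators are unitary. With perfect detectors, both protocols can instead be run by reading at most $k$ outputs each time, provided that $k\ge C\sqrt{n\log(1/\eps)}$ for an absolute constant $C$. The exponent $O(1/\eta)$ then becomes $O(n/k)$.

The resources in these theorems are needed at low efficiency.

\begin{theorem}\label{thm:limits}
Consider protocols that succeed with probability at least $2/3$.

(a) There are constants $c,\eta_0>0$ such that, for $\eta\le\eta_0$ and $n\ge t\lceil\eta^{-2}\rceil$, distinguishing the two processes of Theorem~\ref{thm:few}(b) takes at least $s^{c/\eta}$ runs, even with unrestricted quantum control.

(b) For fixed $\eta<1/3$ and large $n$, there is a basis of unitaries such that identifying which of them was applied takes $2^{\Omega(n)}$ runs if only classical information is kept between runs. Within a run, any input, reference and joint measurement are allowed.

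(c) For fixed $\eta<1/2$ and large $n$, there is a gate basis such that distinguishing any two of its elements takes $2^{\Omega(n)}$ runs if every input is a product of pure single-qubit states.
\end{theorem}

Parts (b) and (c) concern sparsity $s=1$. Without loss, the task in (b) takes a single run. With loss it takes polynomially many runs given a quantum memory, by Theorem~\ref{thm:any}, and exponentially many otherwise. Inefficient detection thus creates an exponential advantage for quantum memory, of the type studied in Ref.~\cite{CCHL}.

Several questions remain. We have treated heralded loss at the output only. For unheralded bit flips the classical recovery problem is already superpolynomial~\cite{PSW,DOS}, and we do not know whether low Kraus rank restores a polynomial bound. The constant in the exponent $\Theta(1/\eta)$ is open, as is the amount of memory that Theorem~\ref{thm:any} needs. For experiments, it would be useful to know which gates can be characterized under loss with product inputs.

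\appendix

\section{Norms and notation}

For a vector or a matrix, $\lone{\cdot}$ and $\ltwo{\cdot}$ are the entrywise norms. For an operator, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Frobenius norms. If $J_\cE$ has rank at most $r$, the traceless operator $J_\cE-J_\cF$ has at most $r$ positive eigenvalues. Their sum is the trace distance, so Cauchy--Schwarz gives Eq.~\eqref{eq:rank}.

We use three standard facts about the diamond norm~\cite{Watrous}. It is multiplicative under tensor products. For a Hermiticity-preserving map it is attained on a pure state of input and reference. Two channels at diamond distance $\theta$ lead, after $T$ uses in any protocol, to states at trace distance at most $T\theta/2$.

Pauli strings are elements of $\{I,X,Y,Z\}^{\otimes n}$, and $|P|$ is the number of nonidentity factors. We put $\langle P,O\rangle=1$ if $P$ and $O$ commute, and $-1$ otherwise. These signs are characters:
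\begin{equation}\label{eq:char}
\sum_P\langle P,O\rangle\langle P,O'\rangle=d^2\delta_{OO'} .
\end{equation}
The notation $O\subset S$ means that $O$ is the identity outside $S$. With the reference written first,
\begin{equation}\label{eq:choi}
J^S_\cE=\frac{1}{d\,2^{|S|}}\sum_{O\subset S}\cE^\dagger(O)^{T}\otimes O .
\end{equation}
Taking $S$ to be all the outputs gives $J_\cE$.

\section{Recovering a probability from thinned counts}\label{app:thin}

For a sequence $a_0,\dots,a_n$ and $q\in(0,1]$, define
\[
(B_qa)_j=\sum_{w\ge j} a_w\binom wj q^j(1-q)^{w-j}.
\]
The next lemma is known from lossy population recovery~\cite{MS,PSW,DOS}. We include the three-lines argument of Ref.~\cite{PSW} for completeness.

\begin{lemma}\label{lem:thin}
Let $\tau=\tau(q)$.

(i) Every complex sequence satisfies
\[
|a_0|\le\lone{a}^{1-\tau}\lone{B_qa}^{\tau}.
\]

(ii) For $0<\gamma\le1$ there is a real function $\varphi$ on $\{0,\dots,n\}$ such that $|\varphi|\le\gamma^{1-1/\tau}$ and, for $0\le w\le n$,
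\begin{equation}\label{eq:phi}
\big|\Ex\,\varphi(\Bin(w,q))-\delta_{w0}\big|\le\gamma .
\end{equation}
\end{lemma}

\emph{Proof.} Let $f(z)=\sum_wa_wz^w$. Then $|f|\le\lone a$ on the unit disc. Since $f(1-q+qu)=\sum_j(B_qa)_ju^j$, we also have $|f|\le\lone{B_qa}$ on the disc of center $1-q$ and radius $q$. For $q\ge1/2$ this disc contains $0$, which proves (i).

For $q<1/2$, the function $F(\zeta)=f(1-2/(\zeta+1))$ is analytic and bounded by $\lone a$ on $\operatorname{Re}\zeta\ge0$. The line $\operatorname{Re}\zeta=(1-q)/q=1/\tau$ is mapped into the boundary of the smaller disc. Hadamard's three-lines theorem, applied at $\zeta=1$ where $F(1)=a_0$, gives (i).

For (ii), put $\kappa=\gamma^{1/\tau}$ and give pairs of real sequences the norm $\max\{\lone a,\lone b/\kappa\}$. By (i), the functional $(a,B_qa)\mapsto a_0$ has norm at most $\gamma$. By the Hahn--Banach theorem it extends to a functional $(a,b)\mapsto\sum_we_wa_w+\sum_j\varphi(j)b_j$ with $\max|e|+\kappa\max|\varphi|\le\gamma$. Taking $a$ to be the unit sequence at $w$ and $b=B_qa$ gives Eq.~\eqref{eq:phi}. \hfill$\square$

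The conditions in (ii) form a linear program in $n+1$ variables, so $\varphi$ can be computed in polynomial time. If $q$ has a long binary expansion, we first lower it slightly by discarding detections at random.

\section{Stability bound from a covariant measurement}\label{app:main}

For a process $\cG$, define the positive operators
\[
N_P=(I\otimes P)\,J_\cG\,(I\otimes P).
\]
Equations~\eqref{eq:char} and~\eqref{eq:choi} give
\begin{equation}\label{eq:fourier}
\sum_P\langle P,O\rangle N_P=\cG^\dagger(O)^T\otimes O .
\end{equation}
Since $\cG^\dagger(I)=I$, the $N_P$ sum to the identity. For a Pauli string $p$ on $S$, Fourier inversion gives
\begin{equation}\label{eq:local}
\sum_{P:\,P|_S=p}N_P=4^{-|S|}\sum_{O\subset S}\langle p,O\rangle\,\cG^\dagger(O)^T\otimes O .
\end{equation}
The right side acts trivially on the outputs outside $S$. These operators therefore form a measurement on the reference and the detected qubits alone.

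\emph{Proof of Theorem~\ref{thm:main}.} Let $\Delta=J_\cE-J_\cF$ and
\[
a_w=\sum_{|P|=w}\Tr(\Delta N_P).
\]
Such sums over strings of fixed weight are familiar from quantum weight enumerators~\cite{SL} and symmetrized noise characterization~\cite{Emerson}. The sequence $a$ is a difference of two probability distributions, so $\lone a\le2$. Also $a_0=\Tr(\Delta J_\cG)$.

For fixed $P$ and random $S$, the weight of $P|_S$ has the law $\Bin(|P|,\eta)$. Hence
\[
(B_\eta a)_j=\Ex_S\sum_{|p|=j}\ \sum_{P:\,P|_S=p}\Tr(\Delta N_P).
\]
By Eq.~\eqref{eq:local}, the inner sums are differences of outcome probabilities for one measurement on $J^S_\cE$ and $J^S_\cF$. Thus $\lone{B_\eta a}\le2\delta_\eta$, and Lemma~\ref{lem:thin}(i) yields
\[
|\Tr(\Delta J_\cG)|\le2\,\delta_\eta^{\,\tau(\eta)}
\]
for every process $\cG$. Finally, $\|\Delta\|_2^2=\Tr(\Delta J_\cE)-\Tr(\Delta J_\cF)$. \hfill$\square$

\emph{Proof of Theorem~\ref{thm:few}(a).} Take $\eta=k/(2n)$. The Chernoff bound gives $\Pr\{|S|>k\}\le e^{-k/6}$. If $|S|\le k$, enlarge $S$ at random to a set of size $k$. The enlarged set is uniformly distributed, and its marginals are at least as far apart. Therefore $\delta_\eta\le\delta^{(k)}+e^{-k/6}$. As $\delta_\eta\le1$ and $\tau(\eta)\ge\eta$, Eq.~\eqref{eq:main} implies Eq.~\eqref{eq:few}. The last assertion follows from Eq.~\eqref{eq:rank}. \hfill$\square$

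\section{Sparse processes that hide from the detectors}\label{app:hide}

\emph{Proof of Theorem~\ref{thm:few}(b).} Consider a block of $m=\lfloor n/t\rfloor\ge64$ qubits. Sort its $2^m$ bit strings by Hamming weight, breaking ties arbitrarily. Cut the list into four equal parts $A_1,\dots,A_4$, with projectors $\Pi_1,\dots,\Pi_4$.

Each weight class contains at most a fraction $m^{-1/2}$ of the strings, so each part meets at least $\sqrt m/4$ classes. Every weight in $A_3$ therefore exceeds every weight in $A_1$ by at least
\[
\sqrt m/4-1\ge g,\qquad g:=\sqrt m/8 .
\]
The same holds for $A_4$ and $A_2$.

For $b\in\{0,1\}$, let $\cG_b$ be the process with the two Kraus operators
\[
\Pi_1+(-1)^b\Pi_3,\qquad \Pi_2+(-1)^b\Pi_4 .
\]
The four operators obtained in this way are orthogonal and have equal Frobenius norms. The map $\cD=(\cG_0-\cG_1)/2$ is
\begin{equation}\label{eq:D}
\cD(\rho)=\Pi_1\rho\Pi_3+\Pi_3\rho\Pi_1+\Pi_2\rho\Pi_4+\Pi_4\rho\Pi_2 .
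\end{equation}

Take $t$ disjoint blocks and leave any remaining qubits untouched. Let $\cE_0$ and $\cE_1$ be the uniform mixtures of $\cG_{b_1}\otimes\cdots\otimes\cG_{b_t}$ over strings $b$ of even and odd parity. Then $\cE_0-\cE_1=2\cD^{\otimes t}$ on the blocks. Normalize the $4^t$ tensor products of Kraus operators and complete them to a basis. In this basis the two process matrices are diagonal and uniform on disjoint sets of size $s=2^{2t-1}$. This gives the stated distances.

A Pauli string of weight less than $g$ cannot connect $A_1$ to $A_3$, or $A_2$ to $A_4$, so $\cD^\dagger$ annihilates it. A string of total weight less than $tg$ has weight less than $g$ on some block. Since $m\ge n/(2t)$, we have $tg>\sqrt{nt}/12$, and the marginals agree as claimed. \hfill$\square$

\emph{Proof of Theorem~\ref{thm:limits}(a).} Take $\eta\le1/8$. The hypothesis gives $m\ge\eta^{-2}\ge64$. Let $\cL$ be the loss channel on one block, including the record of $S$. We bound $\|\cL\circ\cD\|_\diamond$ by showing that the lost qubits almost always reveal which of two distant parts was occupied.

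Let $h$ lie midway between the largest weight in $A_1$ and the smallest in $A_3$. For a bit string $x$, put $Z_S(x)=\sum_{j\notin S}(x_j-\frac12)$. Let $R_S$ project onto the strings with
\[
Z_S(x)\le(1-\eta)(h-m/2).
\]
This projector acts only on the lost qubits.

For fixed $x$, the variable $Z_S(x)$ has mean $(1-\eta)(|x|-m/2)$ and variance at most $\eta m/4$. Its centered terms are independent and bounded by $1/2$. For a string of $A_1$ to violate the inequality, or a string of $A_3$ to satisfy it, the deviation from the mean must be at least $(1-\eta)g/2\ge\sqrt m/32$. By Bernstein's inequality this has probability at most
\[
\exp\Big(-\frac{m/1024}{\eta m/2+\sqrt m/96}\Big)\le e^{-1/(1024\eta)}=:\beta .
\]

Let $\psi$ be a unit vector of input and reference, and put $u=\Pi_1\psi$ and $v=\Pi_3\psi$. Since $R_S$ is diagonal,
\[
\Ex_S\|(I-R_S)u\|^2\le\beta,\qquad \Ex_S\|R_Sv\|^2\le\beta .
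\]
Cross terms between $R_S$ and $I-R_S$ vanish under the trace over the lost qubits. Hence
\[
\big\|\Tr_{S^c}\ket u\bra v\big\|_1\le\|R_Sv\|+\|(I-R_S)u\| ,
\]
and the average over $S$ is at most $2\sqrt\beta$. The other three terms of Eq.~\eqref{eq:D} are bounded in the same way, so $\|\cL\circ\cD\|_\diamond\le8\sqrt\beta$.

By multiplicativity, the lossy versions of $\cE_0$ and $\cE_1$ are at diamond distance at most $2(8\sqrt\beta)^t$. Success with probability $2/3$ requires $T\ge\frac13(8\sqrt\beta)^{-t}$ runs. For small enough $\eta_0$ this is at least $e^{t/(4096\eta)}$. Since $s\le4^t$, the claim follows. \hfill$\square$

\section{Exact recovery from few-body marginals}\label{app:exact}

Let $V:\mathbb C^d\to\mathbb C^d\otimes\mathbb C^r$ be a Stinespring isometry of $\cE$. We abbreviate $O\otimes I$ to $O$, so that $\cE^\dagger(O)=V^\dagger OV$. Call a linear map $V$ of this shape \emph{$t$-spanning} if the vectors $OV\psi$, with $|O|\le t$ and $\psi\in\mathbb C^d$, span $\mathbb C^d\otimes\mathbb C^r$. The next lemma adapts the flat-extension argument for moment matrices~\cite{NPA}.

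\begin{lemma}\label{lem:flat}
If the isometry $V$ is $t$-spanning, the marginals of $\cE$ on at most $2t+1$ qubits determine it among all processes.
\end{lemma}

\emph{Proof.} Let $V'$ be a Stinespring isometry of a process with the same marginals. For $|O|\le t$, the families $OV\psi$ and $OV'\psi$ have the same inner products. Hence $OV\psi\mapsto OV'\psi$ extends to an isometry $R$ defined on all of $\mathbb C^d\otimes\mathbb C^r$.

Let $\sigma$ be a single-qubit Pauli operator. Agreement on the products $O'\sigma O$ gives $R^\dagger\sigma R=\sigma$. Expanding $\|\sigma R\xi-R\sigma\xi\|^2$ then shows that $\sigma R=R\sigma$. Thus $R$ intertwines every output operator $A$. As $V'=RV$, we obtain $V'^\dagger AV'=V^\dagger AV$. \hfill$\square$

\emph{Proof of Theorem~\ref{thm:exact}.} Let $P_1,\dots,P_m$ be distinct Pauli strings, and let $f(O)=\sum_ic_i\langle P_i,O\rangle$ with $c\ne0$. By Eq.~\eqref{eq:char}, $f$ is not identically zero. Choose $O^*$ of least weight $w$ with $f(O^*)\ne0$.

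The strings obtained by deleting letters of $O^*$ form a group $\mathbb Z_2^w$. On this group $f$ is supported at one point, so all its $2^w$ Fourier coefficients are nonzero. Every character of the group must therefore come from some $P_i$. It follows that $2^w\le m$, and that some $P_i$ has weight at least $w$. Consequently, if
\begin{equation}\label{eq:t}
t\ge\min\big\{\lfloor\log_2m\rfloor,\ \max_i|P_i|\big\},
\end{equation}
the sign vectors $(\langle P_i,O\rangle)_i$ with $|O|\le t$ span $\mathbb C^m$.

Now put $V_0=\sum_iP_iU\otimes\ket i$. Then
\[
OV_0\,(U^\dagger O\psi)=\sum_i\langle P_i,O\rangle\,P_i\psi\otimes\ket i .
\]
Under condition~\eqref{eq:t}, linear combinations of these vectors give every $P_i\psi\otimes\ket i$. So $V_0$ is $t$-spanning.

In case (a), positivity of $\chi$ puts all Kraus operators in the span of $m\le s$ operators $P_iU$. A minimal isometry has the form $V=(I\otimes M)V_0$ with $M$ surjective, and is therefore $t$-spanning.

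In case (b), choose $r$ strings of weight at most $t$. Then $V_0/\sqrt r$ is a $t$-spanning isometry, so some maximal minor of the spanning family is nonzero there. This minor is real analytic on the connected manifold of isometries, and hence is nonzero almost everywhere. Lemma~\ref{lem:flat} completes both cases.

For the last assertion, follow $U$ by a uniformly random $Z$-string of even weight on $t+1$ fixed qubits, or by one of odd weight. These two processes are $2^t$-sparse and have the same marginals on any $t$ qubits. \hfill$\square$

\section{Performance of the algorithms}\label{app:alg}

Both protocols choose a detector setting $b\in\{X,Y,Z\}^n$ uniformly in each run. Let $\Pi_{b,y}$, for $y\in\{\pm1\}^n$, be the product eigenprojectors of $b$. For a set $A$ of qubits, let $b_A$ be the Pauli string equal to $b$ on $A$ and to $I$ elsewhere. Take $\varphi$ from Lemma~\ref{lem:thin}(ii) with $q=2\eta/3$. Then $1/\tau(q)\le3/(2\eta)$, so
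\begin{equation}\label{eq:L}
|\varphi|\le L:=\gamma^{1-3/(2\eta)} .
\end{equation}

Each protocol compares the detector outcomes $y$ with a second string $y'$. Put $z_j=y_jy'_j$, and let $m(z,S)$ count the $j\in S$ with $z_j=-1$. This count uses only detected outcomes.

\begin{lemma}\label{lem:det}
Let $a$ be a complex function on Pauli strings with $\lone a\le1$. Suppose that the complex weights $\mu_b(z)$ satisfy
\[
\sum_z\m_b(z)\prod_{j\in A}z_j=\sum_Ea(E)\langle E,b_A\rangle
\]
for all $b$ and $A$. Then
\[
\Big|\Ex_{b,S}\sum_z\mu_b(z)\,\varphi(m(z,S))-a(I)\Big|\le\gamma .
\]
\end{lemma}

\emph{Proof.} By Fourier inversion, $\mu_b$ is the image of $a$ under the map $z_j=\langle E_j,b_j\rangle$. Fix $E$. Each nonidentity letter is detected and anticommutes with $b_j$ with probability $2\eta/3$, independently of the others. The count is therefore $\Bin(|E|,q)$, and Eq.~\eqref{eq:phi} applies. \hfill$\square$

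\emph{Proof of Theorem~\ref{thm:any}.} In each run, apply $\cE$ to half of a maximally entangled state and measure the outputs. Let $\varrho$ be the joint state of the reference and the classical record $(b,S,y|_S)$.

For a candidate process $\cG$, consider measuring the reference with the operators $\cG^\dagger(\Pi_{b,y'})^T$, which are positive and sum to the identity. Assign the score $\varphi(m(z,S))$. Its mean is $\Tr(\varrho A_\cG)$, for a known observable $A_\cG$ of norm at most $L$. If all outputs were read, the mean of $\prod_{j\in A}z_j$ would be
\[
\Tr\big[J_\cE\,(\cG^\dagger(b_A)^T\otimes b_A)\big].
\]
By Eq.~\eqref{eq:fourier}, Lemma~\ref{lem:det} applies with $a(E)=\Tr(J_\cE N_E)$. Hence
\begin{equation}\label{eq:overlap}
|\Tr(\varrho A_\cG)-\Tr(J_\cE J_\cG)|\le\gamma .
\end{equation}

Take an $(\eps/2)$-net of the $s$-sparse matrices of $\ell_2$ norm at most $1$. Project each of its points onto the convex set of process matrices, and call the resulting set of processes $\cC$. Then $\log|\cC|=O(sn+s\log(1/\eps))$. Projection does not increase the distance to $\chi$, so some candidate lies within $\ltwo{\chi-\chi(s)}+\eps/2$ of $\chi$.

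Put $\gamma=\eps^2/32$ and $v_\cG=\Tr(\varrho A_\cG)-\frac12\Tr J_\cG^2$. By Eq.~\eqref{eq:overlap}, $-1<v_\cG<2$ and
\[
\big|\,\|J_\cE-J_\cG\|_2^2-\Tr J_\cE^2+2v_\cG\big|\le2\gamma .
\]
A candidate that maximizes $v_\cG$ to within $2\gamma$ thus minimizes the squared distance to within $8\gamma=\eps^2/4$. Such a candidate satisfies Eq.~\eqref{eq:perf}.

To find one we use the threshold search theorem of B\u adescu and O'Donnell~\cite{BO}. Given observables $0\le F_1,\dots,F_M\le I$ and thresholds $\theta_i\in[0,1]$, their algorithm either returns an $i$ with $\Tr(\varrho F_i)>\theta_i-\xi$, or reports that $\Tr(\varrho F_i)\le\theta_i$ for all $i$. For $\xi,\beta<1/2$, it errs with probability at most $\beta$ and uses
\[
O\big((\log^2M+\log\beta^{-1})\,\xi^{-2}\log\beta^{-1}\big)
\]
copies of $\varrho$.

Apply it to $F_\cG=I/2+A_\cG/(6L)$ with $\xi=\gamma/(6L)$ and $\beta=\gamma/50$. Use the thresholds that express $v_\cG>u$, for the levels $u=2,2-\gamma,\dots$ down to the first one below $-1$, with fresh copies at each level. Stop when a candidate is returned.

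With probability at least $0.9$ every answer is correct. A candidate is then returned at some level $u$, and it has $v_\cG>u-\gamma$, while every candidate has $v_\cG\le u+\gamma$. By Eq.~\eqref{eq:L}, the total number of runs is $(sn)^2\eps^{-O(1/\eta)}$. \hfill$\square$

\emph{Proof of Theorem~\ref{thm:gate}.} Applying $U^\dagger$ to the inputs gives access to
\[
\Lambda(\rho)=\cE(U^\dagger\rho U)=\sum_{P,Q}\chi_{PQ}\,P\rho Q .
\]
Fix $P$ and $Q$. Orthogonality of Pauli strings gives
\begin{equation}\label{eq:off}
d^{-1}\Tr[O\,\Lambda(POQ)]=\sum_E\langle E,O\rangle\,\omega_E\,\chi_{EP,EQ} .
\end{equation}
Here the products in the subscripts are taken modulo phases, the $\omega_E$ are phases independent of $O$, and $\omega_I=1$. Positivity of $\chi$ and Cauchy--Schwarz give $\sum_E|\chi_{EP,EQ}|\le1$. Lemma~\ref{lem:det} therefore applies, with $a(I)=\chi_{PQ}$, to
\begin{equation}\label{eq:mu}
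\mu_b(z)=d^{-1}\sum_{yy'=z}\Tr[\Pi_{b,y}\,\Lambda(P\,\Pi_{b,y'}Q)] .
\end{equation}

To realize these weights, choose $y'$ uniformly and put $u=P\ket{b,y'}$ and $v=Q\ket{b,y'}$. With $\psi_j=u+i^jv$,
\[
\ket u\bra v=\tfrac14\sum_{j=0}^3i^j\ket{\psi_j}\bra{\psi_j}.
\]
Each $\psi_j=(I+i^jQP)u$ is zero or proportional to a stabilizer state. Choose $j$ uniformly, send that state through $\Lambda$, and assign the score $i^j\|\psi_j\|^2\varphi(m(z,S))$. The score has modulus at most $4L$, and its mean is within $\gamma$ of $\chi_{PQ}$. Put $\gamma=\eps^2/8$.

The first stage locates the large diagonal entries by the branch-and-prune method of Refs.~\cite{DRWY,FO}. Run the experiment on the inputs $\ket{b,y'}$. By Eq.~\eqref{eq:off} with $P=Q=I$, the string $z$ has the law of $(\langle E_j,b_j\rangle)_j$, where $E$ has distribution $\chi_{EE}$.

Let $p$ be a Pauli string on the first $\ell$ qubits. Count the detected $j\le\ell$ with $z_j\ne\langle p_j,b_j\rangle$. Given $E$, this count is $\Bin(w,q)$, where $w$ is the number of places at which $p$ differs from the prefix of $E$. The mean of $\varphi$ of the count is thus within $\gamma$ of the probability that $E$ begins with $p$.

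Extend prefixes one letter at a time, keeping those with empirical mean at least $3\eps^2/4$. At most $8n/\eps^2$ strings are one-letter extensions of prefixes of probability at least $\eps^2/2$. By Hoeffding's inequality, $O(L^2\gamma^{-2}\log(n/\eps))$ runs estimate all their probabilities to within $\eps^2/4$, with probability at least $0.95$. On that event, by induction, only these strings are examined. The final list has at most $2/\eps^2$ elements and contains every $P$ with $\chi_{PP}\ge\eps^2$. We abort if a longer list ever occurs.

The second stage estimates $\chi_{PQ}$ for each pair in the list, using $O(L^2\gamma^{-2}\log(1/\eps))$ runs per pair. With probability at least $0.95$, all these estimates are accurate to $\eps$. Every other entry obeys $|\chi_{PQ}|\le\sqrt{\chi_{PP}\chi_{QQ}}<\eps$ and is estimated by zero. The bounds on runs and time follow from Eq.~\eqref{eq:L}. \hfill$\square$

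To read at most $k$ outputs per run with perfect detectors, draw $S$ artificially with $\eta=k/(2n)$ and assign the score zero whenever $|S|>k$. This changes each mean by at most $4Le^{-k/6}$. The change is at most $\gamma$ once $k\ge C\sqrt{n\log(1/\eps)}$, and halving $\gamma$ absorbs it in both proofs.

\section{Necessity of memory and of entangled inputs}\label{app:need}

We use a random unitary, in the manner of Ref.~\cite{HLW}. If a function of a Haar-random $d\times d$ unitary is $K$-Lipschitz in the Frobenius norm, it deviates from its mean by more than $x$ with probability at most $2e^{-cdx^2/K^2}$, for an absolute $c>0$~\cite{Meckes}.

For $O\ne I$ and a unit vector $u$, the functions
\[
c_{OQ}=d^{-1}\Tr(QW^\dagger OW),\qquad \bra uW^\dagger OW\ket u
\]
of $W$ have mean zero. Their Lipschitz constants are $2/\sqrt d$ and $2$. Take a union bound over all Pauli strings and over a $d^{-1}$-net of product states, which has $2^{O(n^2)}$ points. We obtain a unitary $W$ and an absolute constant $C$ such that
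\begin{equation}\label{eq:W}
|c_{OQ}|\le\frac{C\sqrt n}{d},\qquad |\bra uW^\dagger OW\ket u|\le\frac{Cn}{\sqrt d}
\end{equation}
for all $O\ne I$, all $Q$ and all product states $u$.

\emph{Proof of Theorem~\ref{thm:limits}(b).} Use the basis $\Gamma_P=WP$, with $P$ uniformly random. We compare each run with the same run on the completely depolarizing process.

We may take the input to be pure and the measurement to have rank one. Any such input is obtained from the maximally entangled state by an operator on the reference. Given $S$, the probability of an outcome is therefore a fixed multiple of $\bra\phi J^S\ket\phi$, for a unit vector $\phi$. Write $e_{QO}=\bra\phi Q^T\otimes O\ket\phi$. By Eq.~\eqref{eq:choi}, the likelihood ratio relative to the depolarizing process is
\[
\lambda_P=1+\sum_Q\langle P,Q\rangle\sum_{I\ne O\subset S}c_{OQ}\,e_{QO} .
\]
Since $\phi$ is pure, $\sum_{Q,O}e_{QO}^2=d\,2^{|S|}$. Equation~\eqref{eq:char}, Cauchy--Schwarz and Eq.~\eqref{eq:W} give
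\[
\Ex_P(\lambda_P-1)^2\le4^{|S|}\,\frac{C^2n}{d^2}\,d\,2^{|S|}=\frac{C^2n\,8^{|S|}}{d}.
\]

Fix $\alpha$ with $\eta<\alpha<1/3$. The event $|S|>\alpha n$ has probability $2^{-\Omega(n)}$. For every choice of experiment, the total variation distance in one run, averaged over $P$, is thus $2^{-\Omega(n)}$.

Now replace the $T$ runs by depolarizing runs one at a time, beginning with the first. At each replacement the preceding history is independent of $P$, so the one-run bound applies. The full records are therefore at average distance at most $T2^{-\Omega(n)}$. The probability of identifying $P$ is at most $4^{-n}+T2^{-\Omega(n)}$. \hfill$\square$

\emph{Proof of Theorem~\ref{thm:limits}(c).} Use the gate basis $PW$. For any $P$ and any product input, Eq.~\eqref{eq:W} bounds every nonidentity Pauli expectation of the output by $Cn/\sqrt d$. Its marginal $\rho_S$ then satisfies
\[
\|\rho_S-2^{-|S|}I\|_1\le2^{|S|/2}\|\rho_S-2^{-|S|}I\|_2\le\frac{Cn\,2^{|S|}}{\sqrt d}.
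\]
For fixed $\eta<1/2$, the average of the left side over $S$ is $2^{-\Omega(n)}$. Replacing the detected outputs by maximally mixed states, one run at a time, shows that $T$ runs distinguish two basis elements with advantage at most $T2^{-\Omega(n)}$. \hfill$\square$

\end{document}
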